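\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}
\onecolumn
\title{The Price of Perfect Fairness under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurate a fair classifier can be when the sensitive attribute is revealed only through local differential privacy (LDP), both in training and at decision time. For statistical parity, equalized opportunity and equalized odds, and for any number of groups, the limiting answer is the value of a linear program. With $n$ training records, a group with many more than $\sqrt n$ members has to be treated fairly on average. A group with many fewer, unless the features single it out, has to receive decisions that ignore its members' features, and privacy then forces noise on everyone else. This yields an incompatibility theorem for LDP with sharp error floors.

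The optimum is attained with no unfairness at all. Averaged over the training sample, our learner gives exactly equal rates to all true groups, however small, under every distribution. For a binary attribute and a binary base classifier, we also find a closed-form post-processor that meets a prescribed rate exactly and is optimal for all distributions simultaneously, at every sample size.
\end{abstract}

\section{Introduction}

Enforcing group fairness requires information about group membership, which people may be unwilling to disclose. Local differential privacy (LDP) lets each person report a randomized version instead. Training on such reports can even reduce unfairness \cite{arcolezi,makhlouf}, and Ghoukasian and Asoodeh \cite{source} asked which LDP mechanism reduces it most. They also pointed out that central differential privacy has incompatibility results with fairness \cite{cummings,agarwal}, while none was known for LDP.

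The objective in \cite{source} is a proxy: the dependence between the label and the \emph{reported} attribute. What matters in the end is whether decisions are fair to the \emph{true} groups, and what this costs in accuracy. Known guarantees of that kind are approximate, and they become vacuous for small groups \cite{lamy,mozannar,celis}. This looks unavoidable, since $n$ private reports determine a count only up to about $\sqrt n$ people.

We show that fairness need not degrade for any group. The whole cost can be moved to accuracy, and we compute that cost. Our contributions are the following.
\begin{itemize}
\item Our main result identifies the optimal loss of fair learning under LDP (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:limit}). The upper bound is attained by a non-interactive learner whose unfairness, averaged over the training sample, is exactly zero. The lower bound holds at each individual distribution, and it applies to interactive learners that are only approximately fair.
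\item For a binary attribute and a binary base classifier, we describe all LDP post-processors that give each group a prescribed acceptance rate exactly. One of them is best for every distribution, and we give it in closed form (Theorem~\ref{thm:binary}).
\item We prove a sharp incompatibility result (Corollary~\ref{cor:floors}). A protected group with $o(\sqrt n)$ members can force error $e^{-\eps}/2$ under statistical parity, $1/(e^\eps+1)$ under equalized opportunity, and $1/2$ under equalized odds. This happens even when some classifier is error-free, is fair, and never uses the attribute.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:defs} sets up the model. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} evaluates them on an example, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Related Work}\label{sec:related}

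Three lines of work bear on our results.

\textbf{LDP and Fairness:}
The effect of randomized response on a fairness-unaware learner is studied empirically in \cite{arcolezi} and theoretically in \cite{makhlouf}, and \cite{source} optimizes the mechanism for a data-level metric. Fair learning from noisy attributes is studied in \cite{lamy,celis}. The closest work is that of Mozannar, Ohannessian and Srebro \cite{mozannar}, whose classifier also reads a private report at decision time. They compete with attribute-blind classifiers and bound the equalized odds gap by a quantity of order $1/(p^2\sqrt n)$, where $p$ is the smallest probability of a group--label pair. We keep their plan of training and then correcting, which comes from \cite{woodworth}. Our correction is exact, our benchmark includes the classifiers that use a private report, and we prove a matching converse.

\textbf{Central DP and Fairness:}
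The incompatibility results of \cite{cummings,agarwal} concern algorithms all of whose outputs are fair. Approximate guarantees are given in \cite{jagielski,isit} and, for federated data, in \cite{xue}. Our notion of perfect fairness averages over the training sample, so it does not contradict \cite{cummings,agarwal}. Chzhen and Schreuder \cite{chzhen} obtain exact parity in this averaged sense by ranking individuals within their true groups. Those ranks are not available under LDP.

\textbf{Pre-processing and Debiasing Techniques:}
Pre-processing by an optimized randomized map is due to \cite{calmon}, and the transfer of fairness from a representation to its classifiers appears in \cite{madras}. Inverting a known noise channel is classical \cite{warner,vanrooyen}. Determinants have been used to remove inversion bias \cite{derezinski} and to sample with exact marginals \cite{niazadeh}, and our correction uses them in the same spirit. The operator in our binary theorem is a form of the binomial Stein operator \cite{ehm}. Our converse uses the standard contraction of divergences under LDP \cite{duchi}, and the scale $\sqrt n$ is familiar from private hypothesis testing \cite{pensia}.

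\section{Notation and Definitions}\label{sec:defs}

\subsection{Notation}
A record $(X,A,Y)\sim P$ consists of features $X\in\mathcal X$, a sensitive attribute $A\in[k]$ with $k\ge2$, and a label $Y\in\{0,1\}$. When $k=2$ we name the groups $0$ and $1$. A \emph{rule} is a Markov kernel $f(v\mid x,a)$ that produces an output $V$ in a set $\mathcal V$ of size $m\ge2$. It is a classifier when $\mathcal V=\{0,1\}$, and a pre-processing map in general. The rule with uniform output is denoted by $u$. The loss of $f$ is $L_P(f)=\E\,\ell(V,X,Y)$ for a given function $\ell$ with values in $[0,1]$. For equalized odds we assume that $\ell$ depends only on $(V,Y)$, as classification error does.

\subsection{Fairness Metrics}
A \emph{criterion} is a family $\mathcal C$ of disjoint sets of labels. We consider statistical parity, $\mathcal C=\{\{0,1\}\}$, equalized opportunity, $\mathcal C=\{\{1\}\}$, and equalized odds, $\mathcal C=\{\{0\},\{1\}\}$ \cite{hardt}. A \emph{cell} is a pair $j=(a,c)\in[k]\times\mathcal C$, identified with the event $\{A=a,\,Y\in c\}$. We write $p_j$ for its probability and $r_j(f)$ for the law of $V$ given this event.

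\begin{definition}[Unfairness]
The unfairness of $f$ under $P$ is
\[
\Delta_P(f):=\max_{c\in\mathcal C}\ \max_{a,a'}\ \|r_{a,c}(f)-r_{a',c}(f)\|_\infty ,
\]
where only cells of positive probability are compared.
\end{definition}
For classifiers this is the usual gap $\Delta_{\mathrm{SP}}$, $\Delta_{\mathrm{EO}}$ or $\Delta_{\mathrm{EOd}}$, measured with the true attribute.

\subsection{Local Differential Privacy}
\begin{definition}[LDP]
A mechanism $Q$ with input in $[k]$ is $\eps$-LDP if $Q(\cdot\mid a)\le e^\eps Q(\cdot\mid a')$ for all $a,a'$.
\end{definition}
Generalized randomized response (GRR) reports $Z=A$ with probability $e^\eps/(e^\eps+k-1)$, and otherwise reports a uniformly random other value. For $k=2$ it is randomized response (RR). Its debiased indicators are
\begin{equation}\label{eq:R}
R_a(z):=\frac{(e^\eps+k-1)\one\{z=a\}-1}{e^\eps-1},\qquad \E[R_a(Z)\mid X,A,Y]=\one\{A=a\}.
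\end{equation}

We use a budget $\eps\in(0,\infty)$ in training and a budget $\eps'\in(0,\infty]$ at decision time. Let $\K$ be the convex set of rules such that $f(\cdot\mid x,\cdot)$ is $\eps'$-LDP for every $x$. These are exactly the rules that can be evaluated from $x$ and one $\eps'$-LDP report, whose mechanism may depend on $x$. Taking $\eps'=\eps$ protects everyone equally. Taking $\eps'=\infty$ allows the true attribute at test time, as in the experiments of \cite{source}.

\subsection{Fair Learners}
\begin{definition}[Learner]
A learner observes $(X_i,Y_i)$ for $n$ i.i.d.\ records. It then receives one $\eps$-LDP report of each $A_i$, through a mechanism that may depend on everything seen so far, and outputs a rule $\hat f\in\K$. Its average rule under $P$ is $\bar f_P:=\E\hat f$. The learner is \emph{$\delta$-fair} if $\Delta_P(\bar f_P)\le\delta$ for every $P$, and \emph{perfectly fair} if it is $0$-fair.
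\end{definition}
The average rule describes how a new individual is treated, taking all randomness into account. By convexity, a learner with $\E\,\Delta_P(\hat f)\le\delta$ for all $P$ is $\delta$-fair, so our converse covers that more common guarantee too.

\section{Main Results}\label{sec:main}

We first explain why exactness is possible at all. We then solve a binary problem at every sample size, determine the optimal loss in general, and draw a consequence for pre-processing.

\subsection{Bounded Debiasing}
By \eqref{eq:R}, any group statistic that is linear in $P$ has an unbiased estimate. That estimate is occasionally very large, while a rule must consist of probabilities, and clipping would bring the bias back. The next lemma avoids this by asking for unbiasedness only up to an unknown scalar factor. Such a factor does not affect a homogeneous linear constraint.

\begin{lemma}\label{lem:gate}
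Let $\xi_1,\dots,\xi_N$ be i.i.d.\ vectors with $\|\xi_i\|_1\le b$ and sample mean $\bar\xi$. Let $0<\zeta\le b$ and $N\ge8b^2/\zeta^2$. There are statistics $\Gamma\in[0,1]$ and $\Xi$, not depending on the law of $\xi_1$, such that
\[
\E\,\Xi=(\E\,\Gamma)\,\E\,\xi_1,\qquad \|\Xi\|_1\le\zeta\ \text{ always},\qquad \Gamma=1\ \text{ whenever }\|\bar\xi\|_1\le\zeta/8 .
\]
\end{lemma}

\subsection{Optimal Fair Learner: Binary Sensitive Attributes}\label{sec:binary}
Let $k=2$ and $\eps'=\infty$, and let $X\in\{0,1\}$ be the prediction of a given classifier. A \emph{post-processor} is a learner with $\mathcal V=\{0,1\}$ that ignores the labels. Given $\rho\in(0,1)$, call it \emph{$\rho$-exact} if, under every $P$, its average rule accepts each group of positive probability at rate exactly $\rho$.

Put $q=1/(e^\eps+1)$ and let $\pi_N$ be the mass function of $\mathrm{Bin}(N,q)$. For $0\le t\le N$ define
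\[
U^+_N(t):=\frac{\sum_{s>t}\pi_{N+1}(s)}{(N+1)q(1-q)\,\pi_N(t)},\qquad
U^-_N(t):=\frac{\sum_{s\le t}\pi_{N+1}(s)}{(N+1)q(1-q)\,\pi_N(t)} .
\]
Collect the reports by RR, fix a group $a$, and let $B_i=\one\{Z_i=a\}$. Consider a sample with $N_x$ records that have $X=x$, of which $t_x$ have $B=1$. Its weight is
\[
W^\star:=\min\bigl\{(1-\rho)U^+_{N_0}(t_0),\ \rho\,U^-_{N_0}(t_0),\ \rho\,U^+_{N_1}(t_1),\ (1-\rho)U^-_{N_1}(t_1)\bigr\}.
\]
Let $D_{-i}$ be the training sample without record $i$, and set
\begin{equation}\label{eq:binary}
\hat f(1\mid1,a)=\rho+\sum_{i:X_i=0}(B_i-q)\,W^\star(D_{-i}),\qquad
\hat f(1\mid0,a)=\rho-\sum_{i:X_i=1}(B_i-q)\,W^\star(D_{-i}).
\end{equation}

\begin{theorem}\label{thm:binary}
For every $n\ge1$, the numbers in \eqref{eq:binary} always lie in $[0,1]$ and define a $\rho$-exact post-processor. Among all $\rho$-exact post-processors, with any $\eps$-LDP mechanisms, it maximizes $\bar f_P(1\mid1,a)$ and minimizes $\bar f_P(1\mid0,a)$, simultaneously for every $P$ and both groups $a$.

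Exactness also holds on every fixed dataset of $n+1$ people. If each person is decided by \eqref{eq:binary} using the reports of the other $n$, then the expected fraction accepted in each nonempty group is $\rho$.
\end{theorem}

Thus \eqref{eq:binary} overturns the fewest predictions in expectation. It is the most accurate $\rho$-exact post-processor whenever $\Pr(Y=1\mid X=1,A=a)\ge\Pr(Y=1\mid X=0,A=a)$ for both groups.

\subsection{Optimal Fair Learner: Non-Binary Sensitive Attributes}
We return to arbitrary $\mathcal X$, $k$, $\mathcal V$ and $\eps'$, with no prescribed rate. Let $S$ be a set of cells that includes those of probability zero. Call a rule $f$ \emph{$(P,S)$-fair} if there are distributions $\rho_c$ on $\mathcal V$ such that
\begin{equation}\label{eq:lp}
r_{a,c}(f)=\rho_c\quad\text{for }(a,c)\notin S,\qquad\qquad
f(\cdot\mid x,a)=\rho_c\quad\text{for }(a,c)\in S\text{ and all }x .
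\end{equation}
The first condition is ordinary fairness. The second makes the rule fair to a cell whatever its feature distribution may be. For $\F\subseteq\K$ define
\[
L^\star_\F(P,S):=\inf\{L_P(f):f\in\F\text{ is }(P,S)\text{-fair}\}.
\]
For finite $\mathcal X$, $L^\star_\K(P,S)$ is the value of a linear program in $(f,\rho)$.

Say that $\F$ has \emph{complexity} $d\ge1$ if $\E\sup_{f\in\F}|N^{-1}\sum_{i\le N}\sigma_if(v\mid X_i,a)|\le\sqrt{d/N}$ for all $N,v,a,P$, where the $\sigma_i$ are independent random signs. We assume the usual measurability conditions on $\F$. For finite $\mathcal X$, the whole of $\K$ has complexity $|\mathcal X|$.

Below, $C$ denotes constants that depend only on $k,m,\eps,\eps'$. We set $\kappa=1$ for statistical parity and equalized opportunity, and $\kappa=3$ for equalized odds.

\begin{theorem}\label{thm:upper}
Let $\F\subseteq\K$ contain $u$ and have complexity $d$. Let $\delta\in(0,1)$, and suppose that
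\[
\tau:=\frac{C}{\delta^{\kappa}}\sqrt{\frac{d+\log(1/\delta)}{n}}\le1 .
\]
There is a learner using only GRR reports such that, for every $P$,
\[
\Delta_P(\bar f_P)=0,\qquad \E\,\Delta_P(\hat f)\le\delta,\qquad
L_P(\bar f_P)\le L^\star_\F\bigl(P,\{j:p_j<\tau\}\bigr)+\delta .
\]
\end{theorem}

No lower bound on group sizes is assumed. The next theorem shows that the special treatment of small cells is forced. Identify $S$ with the union of its cells, and let
\[
s_P(S):=\E\bigl[\Pr(S\mid X,Y)^2\bigr].
\]
This is of order $\Pr(S)^2$, unless the features and label single out the members of $S$.

\begin{theorem}\label{thm:lower}
For every $\delta$-fair learner, every $P$, and every set $S$ that includes the cells of probability zero,
\[
L_P(\bar f_P)\ \ge\ L^\star_\K(P,S)-C\Bigl(\delta+\sqrt{n\,s_P(S)}\Bigr)^{1/\kappa}.
\]
\end{theorem}

The two bounds meet at groups of about $\sqrt n$ members.

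\begin{corollary}\label{cor:limit}
Let $\mathcal X$ be finite, and let $(P_n)$ be distributions whose nonzero probabilities $P_n(x,y)$ are bounded away from zero. Suppose that $np_j^2\to0$ for $j\in S$ and $np_j^2\to\infty$ for $j\notin S$.
\begin{enumerate}
\item For each $\delta\in(0,1)$, there are perfectly fair learners, not depending on $(P_n)$ or $S$, with loss at most $L^\star_\K(P_n,S)+\delta$ for all large $n$.
\item Any $\delta_n$-fair learners with $\delta_n\to0$ have loss at least $L^\star_\K(P_n,S)-o(1)$.
\end{enumerate}
\end{corollary}

In this regime, perfect fairness is therefore no more expensive in the limit than vanishing unfairness.

\subsection{From Fair Data to Fair Classifiers}
Let $V$ be a released representation and let $\ell$ measure its distortion. Theorem~\ref{thm:upper} then gives an LDP pre-processing mechanism whose fairness passes to every classifier $g:\mathcal V\to[0,1]$. Indeed, the total variation distance between two laws on $\mathcal V$ is at most $m/2$ times their sup distance. The expected gap of $g$ on a new record is thus at most $m\delta/2$, even if $g$ was trained on data released by $\hat f$. If $g$ is independent of $\hat f$, the gap of the average classifier is zero. In contrast with the corresponding result of \cite{source}, nothing is assumed about the optimality or accuracy of $g$.

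\section{Worked Example}\label{sec:examples}

We run no experiments. Instead we evaluate the theorems on a case that ought to be easy. Let $X=Y$ be a uniform bit, let $A$ be an independent bit with $\Pr(A=1)=p=p_n\le1/2$, and use classification error. The classifier $V=X$ makes no errors, satisfies all three criteria, and never uses the attribute.

\subsection{Comparison with Existing LDP Mechanisms}
\begin{corollary}\label{cor:floors}
Let $\eps'=\eps$. The least error on this distribution among perfectly fair learners has the following limits. The limits are the same for $\delta_n$-fair learners, for any $\delta_n\to0$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
 & Statistical parity & Equalized opportunity & Equalized odds\\\hline
$np^2\to\infty$ & $0$ & $0$ & $0$\\\hline
$np^2\to0$ & $e^{-\eps}/2$ & $1/(e^\eps+1)$ & $1/2$\\\hline
\end{tabular}
\end{center}
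\end{corollary}

At $\eps=1$ the floors are about $18\%$, $27\%$ and $50\%$. They apply, for instance, to a group of $n^{0.49}$ people, whose distribution would be easy to estimate from true attributes.

The limiting optimal rule for statistical parity gives the majority its correct label with probability $1-e^{-\eps}/2$ and gives the minority a fair coin. These are the two probabilities of the binary mechanism in \cite{source}, which assigns the coin to the majority instead. For equalized opportunity, the optimal rule uses the probabilities of RR.

The assumption $\eps'>0$ cannot be dropped from the first row. If the rule ignores $A$, perfect statistical parity forces $\bar f_P(1\mid1)=\bar f_P(1\mid0)$ whenever $X$ and $A$ are dependent. Since $\bar f_P$ is continuous in $P$, the same holds in our example, and the error is $1/2$.

\subsection{Groups at the Threshold}
In the setting of Section~\ref{sec:binary}, we can follow the whole transition. Let $H(t)=e^{t^2/2}\int_t^\infty e^{-z^2/2}\,dz$ be the Gaussian Mills ratio.

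\begin{corollary}\label{cor:window}
Suppose that $p\sqrt{2n}\,\sinh(\eps/2)\to\lambda<\infty$. The best accuracy on group $1$ among $\frac12$-exact post-processors converges to
\[
\frac12+\frac\lambda2\,\E\,H\bigl(\max\{|G_0|,|G_1|\}\bigr),\qquad G_0,G_1\ \text{i.i.d. }\mathcal N(\lambda,1).
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Fairness and LDP are compatible when every protected cell has many more than $\sqrt n$ members. Otherwise perfect fairness is still attainable, at a cost given by the linear program with constraints \eqref{eq:lp}.

Some limitations remain. Perfect fairness holds on average over training, and for the realized rule we only bound the expected gap by $\delta$. We have not optimized the constants or the exponent $\kappa=3$. For groups of size $\Theta(\sqrt n)$, we know the exact optimum only in the setting of Theorem~\ref{thm:binary}.

\section{Appendix}

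\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Let $\chi(t)=\min\{1,\max\{0,2-4\|t\|_1/\zeta\}\}$. This function is $(4/\zeta)$-Lipschitz, equals $1$ for $\|t\|_1\le\zeta/4$, and vanishes for $\|t\|_1\ge\zeta/2$. Define
\[
\chi_i=\chi(\bar\xi-\xi_i/N),\qquad \Gamma=\frac1N\sum_i\chi_i,\qquad \Xi=\frac1N\sum_i\chi_i\,\xi_i .
\]
Each $\chi_i$ is independent of $\xi_i$, which gives the first claim. Since $|\chi_i-\chi(\bar\xi)|\le4b/(N\zeta)$,
\[
\|\Xi\|_1\le\chi(\bar\xi)\|\bar\xi\|_1+\frac{4b^2}{N\zeta}\le\frac\zeta2+\frac\zeta2 .
\]
Finally $b/N\le\zeta^2/(8b)\le\zeta/8$, so $\|\bar\xi\|_1\le\zeta/8$ implies that every $\chi_i$ equals $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
We show that every exact post-processor has the form \eqref{eq:binary} for some weight $W$, that $W\le W^\star$, and that $W^\star$ is admissible. Since $\eps'=\infty$, the two groups can be treated separately. Fix $a$.

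\textbf{Step 1: All exact post-processors.}
As is well known \cite{kairouz}, any $\eps$-LDP mechanism $Q$ on a bit can be simulated from RR. Given the RR report $z$, draw from the distribution $(e^\eps Q(\cdot\mid z)-Q(\cdot\mid1-z))/(e^\eps-1)$. We may therefore assume that the reports come from RR. Averaging over internal randomness and the order of the records leaves $\bar f_P$ unchanged. So we may also assume that $F_x:=\hat f(1\mid x,a)-\rho$ is a symmetric function of $(X_i,B_i)_{i\le n}$ with values in $[-\rho,1-\rho]$.

Let $\mu$ be the law of $(X,B)$. Taking expectations is a linear bijection from symmetric functions of $n$ records to homogeneous polynomials of degree $n$ in the four entries of $\mu$. Put
\[
\lambda_x:=\E[(B-q)\one\{X=x\}]=(1-q)\mu(x,1)-q\mu(x,0)=(1-2q)\Pr(X=x,A=a).
\]
Exactness says that $\lambda_1\E F_1+\lambda_0\E F_0=0$ for all $P$. The corresponding $\mu$ include a relatively open subset of the simplex, so by homogeneity this is an identity of polynomials. The linear forms $\lambda_0$ and $\lambda_1$ are coprime. Hence exactness is equivalent to
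\begin{equation}\label{eq:factor}
\E F_1=n\lambda_0\,\E W,\qquad \E F_0=-n\lambda_1\,\E W
\end{equation}
for some symmetric function $W$ of $n-1$ records. The sums in \eqref{eq:binary}, with $W$ in place of $W^\star$, are symmetric and have expectations $n\lambda_0\E W$ and $n\lambda_1\E W$. By the bijection, they equal $F_1$ and $-F_0$.

\textbf{Step 2: $W\le W^\star$.}
For a function $\phi$ on $\{0,\dots,N\}$, extended by zero, define
\[
T\phi(t):=t(1-q)\phi(t-1)-(N+1-t)\,q\,\phi(t),\qquad 0\le t\le N+1 .
\]
With $c_N=(N+1)q(1-q)$, the binomial identities $t\pi_{N+1}(t)=(N+1)q\pi_N(t-1)$ and $(N+1-t)\pi_{N+1}(t)=(N+1)(1-q)\pi_N(t)$ give
\begin{equation}\label{eq:stein}
\pi_{N+1}(t)\,T\phi(t)=c_N\bigl[\pi_N(t-1)\phi(t-1)-\pi_N(t)\phi(t)\bigr].
\end{equation}
Telescoping in either direction yields
\[
c_N\pi_N(t)\phi(t)=\sum_{s>t}\pi_{N+1}(s)T\phi(s)=-\sum_{s\le t}\pi_{N+1}(s)T\phi(s).
\]
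Consequently, $-l\le T\phi\le r$ implies $\phi\le\min\{rU^+_N,\,lU^-_N\}$.

Fix $N_0+N_1=n-1$ and view $W$ as a function of $(t_0,t_1)$. On samples with counts $(N_0+1,N_1)$, $F_1$ is $T$ applied to $W$ in the variable $t_0$, so we may take $(l,r)=(\rho,1-\rho)$. On samples with counts $(N_0,N_1+1)$, $-F_0$ is $T$ applied in $t_1$, so we may take $(l,r)=(1-\rho,\rho)$. Together these give $W\le W^\star$. Since $\lambda_x\ge0$, optimality now follows from \eqref{eq:factor}.

\textbf{Step 3: $W^\star$ is admissible.}
Empty sums in \eqref{eq:binary} give the value $\rho$. Otherwise, as a function of the relevant variable, $W^\star$ has the form $\phi=\min\{rU^+,lU^-,K\}$ with a constant $K>0$. We must show that $-l\le T\phi\le r$.

By \eqref{eq:stein}, $TU^+(t)=1$ for $t\ge1$ and $TU^-(t)=-1$ for $t\le N$. Since $\pi_{N+1}(s)=q\pi_N(s-1)+(1-q)\pi_N(s)$, the function $U^+$ is a fixed nonnegative combination of the ratios $\pi_N(t+i)/\pi_N(t)$ with $i\ge0$. By log-concavity of $\pi_N$ it is nonincreasing. Likewise $U^-$ is nondecreasing. Hence $\phi/U^+$ is nondecreasing and at most $r$, while $\phi/U^-$ is nonincreasing and at most $l$. For $1\le t\le N$ this gives
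\[
T\phi(t)\le\frac{\phi(t)}{U^+(t)}\,TU^+(t)\le r,\qquad
T\phi(t)\ge\frac{\phi(t-1)}{U^-(t-1)}\,TU^-(t)\ge-l .
\]
At the endpoints, $0\ge T\phi(0)\ge l\,TU^-(0)=-l$ and $0\le T\phi(N+1)\le r\,TU^+(N+1)=r$. Thus \eqref{eq:binary} defines a rule, and it is exact by Step 1.

\textbf{Step 4: Fixed datasets.}
Here $\E[B_j-q]=(1-2q)\one\{a_j=a\}$. Sum the quantities $\E\hat f(1\mid x_i,a)-\rho$ over the members $i$ of group $a$. Only pairs $i,j$ in that group with $x_i=1$ and $x_j=0$ contribute. Such a pair adds $(1-2q)\E W^\star(D_{-i,-j})$ through person $i$ and subtracts the same amount through person $j$. The sum is therefore zero.
\end{proof}

The general theorems need three more lemmas. Put $\theta=\tanh(\eps'/2)\in(0,1]$. Say that $f$ is \emph{$(P,S)$-fair within $\alpha$} if each equation in \eqref{eq:lp} holds up to $\alpha$ in sup norm.

\begin{lemma}\label{lem:slack}
Let $f\in\K$ and $\gamma\in(0,1]$. Suppose that $\sum_ve(v\mid x,a)=0$ for all $x,a$ and that $\|e\|_\infty\le\gamma\theta/m$. Then $(1-\gamma)(f+e)+\gamma u=(1-\gamma)f+\gamma u'$ for some $u'\in\K$. In particular this rule is in $\K$, and its loss and unfairness exceed those of $f$ by at most $\gamma$.
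\end{lemma}
\begin{proof}
The entries of $u'=u+(1-\gamma)e/\gamma$ lie in $[(1-\theta)/m,(1+\theta)/m]$, and $(1+\theta)/(1-\theta)=e^{\eps'}$. The rest follows from convexity.
\end{proof}

\begin{lemma}\label{lem:constant}
For equalized odds, let $f$ be $(P,S)$-fair within $\alpha$, with rates $\rho_0,\rho_1$. If $S\ne\emptyset$ or $\|\rho_1-\rho_0\|_\infty<\beta$, then the constant rule $\rho_0$ has loss at most $L_P(f)+m(\beta+3\alpha)$.
\end{lemma}
\begin{proof}
If $(a,y)\in S$, comparing the two cells of group $a$ gives $\|\rho_1-\rho_0\|_\infty\le2\alpha$. Under $f$, the law of $V$ given $Y=y$ is within $\alpha$ of $\rho_y$. In both cases it is therefore within $\beta+3\alpha$ of $\rho_0$. The loss depends only on $(V,Y)$.
\end{proof}

\textbf{The correction map.}
Fix $h\in\K$, rates $\rho=(\rho_c)$, and a set $S$ of cells such that $h(\cdot\mid x,a)=\rho_c$ for all $x$ and $(a,c)\in S$. Fix also weights $w_j>0$ for $j\notin S$, and $\beta,\gamma\in(0,1]$. Call these data \emph{regular} in either of the following cases, and define functions $\psi_j$ accordingly.
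\begin{itemize}
\item The criterion is statistical parity or equalized opportunity. Put $\psi_j=1$.
\item The criterion is equalized odds, $S=\emptyset$, and $|\rho_1(v^*)-\rho_0(v^*)|\ge\beta$ for some $v^*$. Put
\[
\psi_{a,y}(x)=\frac{h(v^*\mid x,a)-\rho_{1-y}(v^*)}{\rho_y(v^*)-\rho_{1-y}(v^*)} .
\]
\end{itemize}
In both cases $|\psi_j|\le1/\beta$. Fix $v_0\in\mathcal V$, and number the pairs $(j,v)$ with $j\notin S$ and $v\ne v_0$ as $i=1,\dots,J$, where $J\le2km$.

Consider the vector space of pairs $g=(e,\varrho)$, where $e(v\mid x,a)$ and $\varrho_c(v)$ are bounded real functions that sum to zero over $v$. For $i=(j,v)$ with $j=(a,c)$, define the linear functional
\[
\Lambda_i(e,\varrho):=w_j^{-1}\,\E\bigl[\one\{A=a,Y\in c\}\,\bigl(e(v\mid X,a)-\varrho_c(v)\bigr)\bigr].
\]
Let $g_0=(h-u,\rho-u)$. For the same $i$, let $g_i=(e,0)$, where $e(v\mid x,a)=-e(v_0\mid x,a)=\psi_j(x)$ and all other entries of $e$ vanish. Let $\mathbf M$ be the matrix with entries $\Lambda_i(g_l)$, for $1\le i\le J$ and $0\le l\le J$.

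For any $J\times(J+1)$ matrix $\mathbf N$, let $c_l(\mathbf N)$ be $(-1)^l$ times the determinant of $\mathbf N$ without column $l$. (An empty determinant is $1$.) Define
\[
\Phi(\mathbf N):=u+(1-\gamma)\cdot\Bigl(\text{first component of }\sum_{l=0}^Jc_l(\mathbf N)\,g_l\Bigr),\qquad
\zeta:=\frac{\beta\gamma\theta}{4km^2}.
\]
The map $\Phi$ can be computed without knowing $P$. Write $\mathbf e_0,\dots,\mathbf e_J$ for the standard basis of $\mathbb R^{J+1}$.

\begin{lemma}\label{lem:correct}
For regular data, the following hold.
\begin{enumerate}
\item[(i)] Let $\mathbf N$ have independent bounded rows, the mean of each being a multiple of the corresponding row of $\mathbf M$. Then $\E\,\Phi(\mathbf N)$ satisfies \eqref{eq:lp} on $S$ and on all other cells of positive probability.
\item[(ii)] Let row $i$ of $\mathbf N$ be $\Gamma_i\mathbf e_i+\Xi_i$ with $\Gamma_i\in[0,1]$ and $\|\Xi_i\|_1\le\zeta$, for each $i$. Then $\Phi(\mathbf N)\in\K$. If all $\Gamma_i=1$, its loss and unfairness exceed those of $h$ by at most $\gamma$.
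\item[(iii)] Suppose that for all $j=(a,c)\notin S$,
\begin{equation}\label{eq:accurate}
|p_j/w_j-1|\le\alpha,\qquad (p_j/w_j)\,\|r_j(h)-\rho_c\|_\infty\le\alpha .
\end{equation}
Then row $i$ of $\mathbf M$ is within $4\alpha/\beta$ of $\mathbf e_i$ in $\ell_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each $c_l$ is linear in each row, so $\E\,c(\mathbf N)$ is a scalar multiple of $c(\mathbf M)$. Let $g=\sum_lc_l(\mathbf M)g_l$. Then $\Lambda_i(g)=\sum_lc_l(\mathbf M)\mathbf M_{il}$ is a determinant with a repeated row, so it is zero. This gives the first equation of \eqref{eq:lp} for $v\ne v_0$, and hence for $v_0$ by summation. Each $g_l$ satisfies $e(\cdot\mid x,a)=\varrho_c$ for $(a,c)\in S$, so $g$ does too. Both equations survive scaling and the addition of $u$.

(ii) Expanding the determinants shows that $\|c(\mathbf N)\|_1$ is at most the product of the $\ell_1$ norms of the rows, for any $\mathbf N$. The matrix with rows $\mathbf e_1,\dots,\mathbf e_J$ has $c=\mathbf e_0$. With $\Gamma=\prod_i\Gamma_i$, multilinearity and $J\zeta\le1$ give
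\[
\|c(\mathbf N)-\Gamma\mathbf e_0\|_1\le(1+\zeta)^J-1\le2J\zeta .
\]
The first component of each $g_l$ is bounded by $1/\beta$. So $\Phi(\mathbf N)=(1-\gamma)(f+e)+\gamma u$, where $f=\Gamma h+(1-\Gamma)u\in\K$ and $\|e\|_\infty\le2J\zeta/\beta\le\gamma\theta/m$. Apply Lemma~\ref{lem:slack}.

(iii) Let $i=(j,v)$. The entry in column $0$ is at most $\alpha$ in absolute value. Any other nonzero entry belongs to the same group and the same $v$. In the first regular case there is one, equal to $p_j/w_j$. In the second, for $j=(a,y)$, the entry in column $((a,y'),v)$ is
\[
\frac{p_j}{w_j}\,\one\{y=y'\}+\frac{p_j}{w_j}\cdot\frac{r_j(h)(v^*)-\rho_y(v^*)}{\rho_{y'}(v^*)-\rho_{1-y'}(v^*)} .
\]
The total deviation from $\mathbf e_i$ is at most $2\alpha+2\alpha/\beta\le4\alpha/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The learner fits a nearly fair rule on one block of data. It then estimates each row of $\mathbf M$ on a separate block using Lemma~\ref{lem:gate}, and applies $\Phi$.

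Let $\gamma=\delta/4$. Let $\beta=\delta/(4m)$ for equalized odds and $\beta=1$ otherwise. With $\zeta$ as above, set
\[
\eta=C_0\sqrt{\frac{d+\log(1/\delta)}n},\qquad \tau=\frac{C_1\eta}{\beta\zeta},\qquad \alpha=\frac{8\eta}\tau=\frac{8\beta\zeta}{C_1},
\]
where $C_0\ge1$ and $C_1\ge512$ are large constants. This $\tau$ has the stated form. Since $\tau\le1$, we have $\eta\le\alpha\le\beta\zeta/64$. Split the data into $2km+1$ blocks of size $N=\lfloor n/(2km+1)\rfloor$. Let $\bar R\ge1$ bound $|R_a|$.

\textbf{Step 1: The initial rule.}
For $j=(a,c)$, let $\tilde p_j$, $\tilde\mu_j(f,v)$ and $\tilde L(f)$ be the averages over the first block of
\[
R_a(Z)\one\{Y\in c\},\qquad R_a(Z)\one\{Y\in c\}f(v\mid X,a),\qquad \sum_{a',v}R_{a'}(Z)f(v\mid X,a')\ell(v,X,Y).
\]
By \eqref{eq:R}, their means are $p_j$, $p_jr_j(f)(v)$ and $L_P(f)$. Let $\mathcal E$ be the event that all of them are within $\eta$ of their means, uniformly over $\F$. Symmetrization, contraction and McDiarmid's inequality give $\Pr(\mathcal E)\ge1-\delta/8$ for large $C_0$.

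Put $\tilde S=\{j:\tilde p_j<\tau/2\}$, and $w_j=\tilde p_j$ for $j\notin\tilde S$. Choose $h\in\F$ and rates $\rho$ that minimize $\tilde L(h)$ to within $\eta$, subject to
\[
h(\cdot\mid x,a)=\rho_c\ \text{ for }(a,c)\in\tilde S\text{ and all }x,\qquad
|\tilde\mu_j(h,v)-\tilde p_j\rho_c(v)|\le2\eta\ \text{ for }j=(a,c)\notin\tilde S\text{ and all }v .
\]
The rule $u$ is always feasible. Let $S=\{j:p_j<\tau\}$. On $\mathcal E$ we have $\tilde S\subseteq S$, and every $(P,S)$-fair rule in $\F$ is feasible. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:pilot}
L_P(h)\le L^\star_\F(P,S)+3\eta .
\end{equation}
On $\mathcal E$ we also have $|p_j-w_j|\le\eta$ and $p_j\|r_j(h)-\rho_c\|_\infty\le4\eta$ for $j\notin\tilde S$. Since $w_j\ge\tau/2$, condition \eqref{eq:accurate} holds for $\tilde S$. In particular $h$ is $(P,\tilde S)$-fair within $2\alpha$, and $\Delta_P(h)\le4\alpha$.

\textbf{Step 2: The correction.}
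If the data $(h,\rho,\tilde S)$ are not regular, output the constant rule $\rho_0$. Otherwise write $g_l=(e_l,\varrho_l)$ and assign a fresh block to each row $i=((a,c),v)$. For each record of that block, form the vector
\[
\xi=\Bigl(w_{a,c}^{-1}\,R_a(Z)\one\{Y\in c\}\bigl(e_l(v\mid X,a)-\varrho_{l,c}(v)\bigr)\Bigr)_{l=0}^J-\mathbf e_i .
\]
Given the first block, its mean is $\mathbf M_i-\mathbf e_i$, where $\mathbf M_i$ is row $i$ of $\mathbf M$. At most three fixed coordinates can be nonzero, and $w_{a,c}\ge\tau/2$, so $\|\xi\|_1\le b:=7\bar R/(\beta\tau)$ always. We have $b\ge\zeta$, and
\begin{equation}\label{eq:size}
\frac{N\zeta^2}{b^2}=\frac{C_0^2C_1^2}{49\bar R^2}\cdot\frac Nn\,\bigl(d+\log(1/\delta)\bigr)\ge8
\end{equation}
for large $C_1$. (The condition $\tau\le1$ forces $n\ge C_1^2$, so $N/n$ is bounded below.) Lemma~\ref{lem:gate} supplies $(\Gamma_i,\Xi_i)$. Let $\mathbf N$ have rows $\Gamma_i\mathbf e_i+\Xi_i$, and output $\hat f=\Phi(\mathbf N)$. By Lemma~\ref{lem:correct}(ii), $\hat f\in\K$ for every realization of the data.

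\textbf{Step 3: Perfect fairness.}
Condition on the first block, whether or not $\mathcal E$ holds. A constant rule has zero unfairness. In the regular case, the rows of $\mathbf N$ are independent, and row $i$ has mean
\[
(\E\Gamma_i)\,\mathbf e_i+(\E\Gamma_i)(\mathbf M_i-\mathbf e_i)=(\E\Gamma_i)\,\mathbf M_i .
\]
By Lemma~\ref{lem:correct}(i), the conditional mean of $\hat f$ has zero unfairness. Averaging over the first block gives $\Delta_P(\bar f_P)=0$.

\textbf{Step 4: Loss and realized unfairness.}
Suppose that $\mathcal E$ holds. In the irregular case $\Delta_P(\hat f)=0$, and Lemma~\ref{lem:constant} gives $L_P(\hat f)\le L_P(h)+\delta/4+6m\alpha$.

In the regular case, Lemma~\ref{lem:correct}(iii) gives $\|\E\xi\|_1\le4\alpha/\beta\le\zeta/16$. By Hoeffding's inequality and the equality in \eqref{eq:size}, for large $C_1$, with probability at least $1-\delta/8$ every block has $\|\bar\xi-\E\xi\|_1\le\zeta/16$. Then all $\Gamma_i=1$, so $L_P(\hat f)\le L_P(h)+\delta/4$ and $\Delta_P(\hat f)\le4\alpha+\delta/4$.

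The exceptional events have total probability at most $\delta/4$, and loss and unfairness are at most $1$. Since $3\eta+6m\alpha\le\delta/2$, both remaining bounds follow from \eqref{eq:pilot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that the learner cannot tell $P$ from a distribution in which the cells of $S$ are empty. Under that distribution it must be fair to those cells wherever their members might appear.

Write $\omega=\Pr(S\mid X,Y)$ and $s=\E\omega^2$. If $s>1/4$, the bound is trivial for $C\ge2$. So assume $s\le1/4$, which gives $p_S:=\Pr(S)\le1/2$. Let $P^0$ be $P$ conditioned on the complement of $S$.

\textbf{Step 1: $\bar f_P$ is close to $\bar f_{P^0}$.}
The density of $P^0_{XY}$ with respect to $P_{XY}$ is $(1-\omega)/(1-p_S)\le2$. Hence
\[
\mathrm{KL}(P^0_{XY}\|P_{XY})\le\chi^2(P^0_{XY}\|P_{XY})=\frac{\mathrm{Var}(\omega)}{(1-p_S)^2}\le4s .
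\]
Given $(X,Y)$, the laws $\nu^0$ and $\nu$ of $A$ under $P^0$ and $P$ are within $\omega$ in total variation. For any $\eps$-LDP mechanism $Q$, this implies $|\nu^0Q-\nu Q|\le\omega(e^\eps-1)\,\nu Q$ pointwise. Thus $\mathrm{KL}(\nu^0Q\|\nu Q)\le\omega^2(e^\eps-1)^2$. Moreover $\E_{P^0}\omega^2\le2s$. By the chain rule, the divergence between the learner's views under $P^0$ and $P$ is at most
\[
n\bigl(4s+2s(e^\eps-1)^2\bigr)\le4nse^{2\eps}.
\]
Pinsker's inequality gives $\|\bar f_P-\bar f_{P^0}\|_\infty\le e^\eps\sqrt{2ns}$.

\textbf{Step 2: $\bar f_{P^0}$ is $(P,S)$-fair within $2\delta$.}
This is immediate if $S=\emptyset$. Otherwise choose a point $x_j\in\mathcal X$ for each $j\in S$. Mix $P^0$ with total mass $t$, spread over one record in each cell $j\in S$ with features $x_j$. In this mixture, cells outside $S$ have the same conditional laws as under $P$. Its average rule is within $nt$ of $\bar f_{P^0}$. Apply $\delta$-fairness and let $t\to0$. For each $c$, it follows that the laws
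\[
r_{a,c}(\bar f_{P^0})\ \text{ for }(a,c)\notin S,\qquad \bar f_{P^0}(\cdot\mid x_{a,c},a)\ \text{ for }(a,c)\in S
\]
are pairwise within $\delta$, for every choice of the points. Let $\rho_c$ be the law of group $1$ under one fixed choice. The law of any other group, under any choice, is within $\delta$ of $\rho_c$. The law of group $1$ under any choice is within $2\delta$ of $\rho_c$, by comparison with another group.

So $f:=\bar f_P\in\K$ is $(P,S)$-fair within $\alpha:=2\delta+e^\eps\sqrt{2ns}$. The theorem is immediate if $\alpha=0$ or $\alpha>1$, so assume otherwise.

\textbf{Step 3: Repair.}
For statistical parity and equalized opportunity, let $e(\cdot\mid x,a)$ be $\rho_c-r_{a,c}(f)$ for $(a,c)\notin S$, and $\rho_c-f(\cdot\mid x,a)$ for $(a,c)\in S$. Then $f+e$ satisfies \eqref{eq:lp} and $\|e\|_\infty\le\alpha$. Lemma~\ref{lem:slack} with $\gamma=m\alpha/\theta$ gives $L^\star_\K(P,S)\le L_P(f)+\gamma$. This inequality is trivial if $\gamma>1$.

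For equalized odds, put $\beta=\alpha^{1/3}$. If Lemma~\ref{lem:constant} applies, then $L^\star_\K(P,S)\le L_P(f)+4m\alpha^{1/3}$, since constant rules are $(P,S)$-fair. Otherwise $S=\emptyset$, and the data $h=f$, $w_j=p_j$ are regular and satisfy \eqref{eq:accurate}. Take $\gamma=16km^2\alpha^{1/3}/\theta$, which we may again assume is at most $1$. Then $\zeta=4\alpha/\beta$. By all three parts of Lemma~\ref{lem:correct} with $\mathbf N=\mathbf M$, the rule $\Phi(\mathbf M)$ lies in $\K$, is $(P,\emptyset)$-fair, and has loss at most $L_P(f)+\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Apply Theorem~\ref{thm:upper} with $\F=\K$. For fixed $\delta$, the threshold $\tau$ is a constant times $n^{-1/2}$, so $\{j:p_j<\tau\}=S$ for large $n$. For the second part,
\[
s_{P_n}(S)=\sum_{x,y:\,P_n(x,y)>0}\frac{\Pr(S,X=x,Y=y)^2}{P_n(x,y)}=O\bigl(\Pr(S)^2\bigr)=o(1/n),
\]
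and Theorem~\ref{thm:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floors}]
By Corollary~\ref{cor:limit}, it suffices to compute $L^\star_\K$. If $np^2\to\infty$, then $S=\emptyset$ and the rule $V=X$ has error zero. If $np^2\to0$, then $S$ consists of the cells of group $1$, so $f(1\mid x,1)$ is a constant $\rho$. Put $t_x=f(1\mid x,0)$. Up to $O(p)$, the error is $E=(t_0+1-t_1)/2$. Privacy requires
\[
t_0\ge e^{-\eps}\rho,\qquad 1-t_1\ge e^{-\eps}(1-\rho),\qquad 1-\rho\ge e^{-\eps}(1-t_0).
\]
For statistical parity, the first two inequalities give $E\ge e^{-\eps}/2$. Equality holds for the feasible rule with $\rho=1/2$ and $t_1=1-t_0=1-e^{-\eps}/2$.

For equalized opportunity, $t_1=\rho$. The first and third inequalities give $E\ge e^{-\eps}(1-E)$, that is, $E\ge1/(e^\eps+1)$. Equality holds for the feasible rule with $t_1=1-t_0=e^\eps/(e^\eps+1)$.

For equalized odds, $t_0=t_1=\rho$ and $E=1/2$.
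\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
By Theorem~\ref{thm:binary} and \eqref{eq:factor}, the best accuracy is $\frac12+\frac12np(1-2q)\,\E W^\star$. Let $\sigma^2=nq(1-q)/2$. Since $(1-2q)/\sqrt{q(1-q)}=2\sinh(\eps/2)$, we have $np(1-2q)/(2\sigma)\to\lambda$. It remains to find the limit of $\sigma\E W^\star$.

Given $(N_0,N_1)$, the counts $t_x$ are independent with laws $\mathrm{Bin}(N_x,q+(1-2q)p)$, and $N_x/n\to1/2$ in probability. Hence the variables $z_x=(t_x-qN_x)/\sigma$ converge jointly in law to $(G_0,G_1)$. By the de Moivre--Laplace theorem and its local form, $\sigma U^\pm_{N_x}(t_x)-H(\pm z_x)\to0$ in probability. As $H$ is decreasing, $\sigma W^\star$ converges in law to $\frac12H(\max\{|G_0|,|G_1|\})$.

By the monotonicity of $U^\pm_N$, the function $\min\{U^+_N,U^-_N\}$ is at most the larger of the two values at the mode of $\pi_N$. That value is $O((N+1)^{-1/2})$. One of $N_0,N_1$ is at least $(n-1)/2$, so $\sigma W^\star$ is uniformly bounded, and its expectation converges as well.
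\end{proof}

\end{document}
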